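# Are Multicovering Numbers Determined by Distances?

Claude

*Autonomous unpublished manuscript*

## Abstract

A multicover of a set in $\mathbb R^d$ is one collection of centers that covers the set in every metric given by a PSD matrix of trace one. Multicovers were introduced to analyze neural networks layer by layer. We ask whether the multicovering number can be estimated from the Euclidean distances within the set. For convex sets it can. Up to constants, its logarithm lies between $\sqrt\Gamma$ and $\Gamma\log d$, where $\Gamma$ is computed from Euclidean covering numbers, and both ends are attained up to logarithmic factors. For general sets it cannot. We give two sets whose distances agree up to a factor $1+o(1)$ and whose multicovering numbers are $d^{O(1)}$ and $\exp(2^{\Omega(\sqrt{\log d})})$. We also show that for every set, one ReLU layer raises the log-multicovering number to $\Gamma$ up to poly-log factors, and that no contraction does more.

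## 1 Introduction

Most measures of size used in learning theory depend only on distances. Covering numbers and Gaussian width, for instance, do not grow under a contraction, which is why they can be passed through a Lipschitz activation.

The paper *A Multicover Approach to Neural Networks Sample Complexity*, cited below as [MC], introduced a new measure. The multicovering number $M(\mathcal X,\varepsilon)$ of $\mathcal X\subset\mathbb R^d$ is the least size of a set that $\varepsilon$-covers $\mathcal X$ in all the metrics $\sqrt{(\mathbf x-\mathbf y)^\top R(\mathbf x-\mathbf y)}$ with $R\succeq0$ and $\mathrm{Tr}(R)\le1$. It is a geometric form of the approximate description length (ADL) of Daniely & Granot (2019), and it gives nearly tight bounds for networks with analytic activations such as softplus.

Congruent sets have the same multicovering numbers. We ask whether this invariance is stable: *if the distances within two sets are nearly the same, are their multicovering numbers comparable?* There is a natural candidate for a formula. A Euclidean ball of radius $r$ has a $1$-multicover of log-size $O(r^2\log d)$. Hence $\mu(\mathcal X):=\log M(\mathcal X,1)$ is at most $O(\log d)$ times

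$$\Gamma(\mathcal X):=\inf_{r>0}\left\{\log N_2(\mathcal X,r)+r^2\right\},$$

where $N_2$ is the Euclidean covering number. The issue is whether a multicover can be much smaller than this bound. We prove three results.

**Convex sets.** Here $\Gamma\lesssim(1+\mu)^2$, and the exponent $2$ is optimal (Theorems 2.5 and 2.6). So distances determine $\mu$ up to a square and a factor of $\log d$.

**General sets.** Here no polynomial relation holds. Some sets have multicovers of size $d^4$ while $\Gamma\gtrsim2^{\sqrt{\log_2d}}$, and a distortion of $1+o(1)$ makes their $\mu$ super-polynomially larger (Corollary 3.4). A weaker converse survives. A $1$-multicover of size $e^k$ yields a Euclidean cover of radius $O(d^{1/4})$ and size $e^{O(k^2)}$, whereas the definition gives only radius $d^{1/2}$. The exponent $2$ is again optimal (Theorem 2.8).

**ReLU layers.** Whatever a multicover saves over $\Gamma$, one ReLU layer can erase. For every $\mathcal X$ there are a square matrix $W$ with $\|W\|\le1$ and a bias $\mathbf b$ such that $\mu(\mathrm{ReLU}(W\mathcal X+\mathbf b))$ equals $\Gamma(\mathcal X)$ up to poly-log factors. No contraction does more (Theorem 3.3).

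For subsets of $\mathbb R^d$, these results also answer two questions left in [MC]. First, its calculus for activations does not extend to ReLU with any polynomial loss in $\mu$ and $\log d$, while on convex sets the loss is exactly quadratic. Second, the multicovering number can be exponential in the largest covering or packing number in a single metric, while for convex sets the gap between the logarithms is exactly quadratic.

Three technical lemmas are proved in Appendix A.

### 1.1 Polynomials and small multicovers

We begin with the example behind the negative answer. It uses the fact that a multicover is the same as a support for low-variance estimators (Lemma 2.1).

Fix a prime power $q$ and integers $n\ge2$, $1\le D<q$ and $1\le K\le\binom{n+D}{n}$. Let $d=q^n$ and index the coordinates of $\mathbb R^d$ by $\mathbb F_q^n$. Choose any $2^K$ distinct $n$-variate polynomials over $\mathbb F_q$ of total degree at most $D$. Given $h:\mathbb F_q^n\times\mathbb F_q\to\{\pm1\}$, associate with each chosen polynomial $P$ the vector

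$$\mathbf x_P(a)=\sqrt{q/d}\;h(a,P(a)),\qquad a\in\mathbb F_q^n .$$

Let $\mathcal C$ be the set of these vectors. They all have norm $\sqrt q$.

**Claim 1.** *One can choose $h$ so that $|\langle\mathbf x_P,\mathbf x_{P'}\rangle|\le D+2q\sqrt{K/d}$ for all $P\ne P'$.*

*Proof.* Choose $h$ uniformly at random. By the Schwartz–Zippel lemma, $P$ and $P'$ agree on at most $Dd/q$ points, and these contribute at most $D$. At the other points the products $h(a,P(a))h(a,P'(a))$ are independent uniform signs. By Hoeffding's inequality their sum exceeds $2\sqrt{Kd}$ in absolute value with probability at most $2e^{-2K}$. There are fewer than $4^K/2$ pairs, so a union bound finishes the proof. $\square$

**Claim 2.** *There is a set of at most $q^{2n+D+1}$ vectors that supports, for each $P$, a random vector $Y$ with mean $\mathbf x_P$ and covariance $\preceq I$. In particular $M(\mathcal C,1)\le q^{2n+D+1}$.*

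*Proof.* Let $\ell(t)=a_0+ta_1$ with $a_0,a_1\in\mathbb F_q^n$ independent and uniform, and set

$$Y=\frac dq\sum_{t\in\mathbb F_q}\mathbf x_P(\ell(t))\,\mathbf e_{\ell(t)} .$$

This vector is determined by $a_0$, $a_1$ and the $D+1$ coefficients of $P\circ\ell$. The points $\ell(t)$ are uniform and pairwise independent. Hence $\mathbb EY=\mathbf x_P$, and for a unit vector $\mathbf u$,

$$\mathrm{Var}\langle\mathbf u,Y\rangle\le q\cdot\frac{d^2}{q^2}\cdot\frac1d\sum_a u_a^2\,\frac qd=1.\qquad\square$$

We always take $h$ as in Claim 1. For $n\ge6$, let $\mathcal C_n$ be the set obtained with $q=K=2^n$ and $D=n$. This choice is allowed because $\binom{2n}n\ge2^n$. Its inner products are at most $n+2\le q/2$ in absolute value, so its $2^q$ points are at distance at least $\sqrt q$ from each other. With Lemma 2.2 below we get

$$d=2^{n^2},\qquad M(\mathcal C_n,1)\le d^4,\qquad\Gamma(\mathcal C_n)\ge2^n/4. \tag{1}$$

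## 2 Multicover and Euclidean Covers

### 2.1 Notation

Sets are nonempty and bounded, $d\ge2$, and $\log$ is the natural logarithm. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $B_r^d$ for the ball of radius $r$ around the origin. A set is *$r$-separated* if its points are at Euclidean distance at least $r$ from each other. A maximal $r$-separated subset is an $r$-cover. The symbols $\lesssim,\gtrsim$ hide universal constants.

### 2.2 Basic definitions

Let $\mathcal R_1^d$ be the set of PSD matrices of trace at most $1$, and let $\|\mathbf x\|_R^2=\mathbf x^\top R\mathbf x$. The covering number of $\mathcal X$ in $\|\cdot\|_R$ is $N_R(\mathcal X,\varepsilon)$. Centers of covers may lie anywhere. An *$\varepsilon$-multicover* is a set that is an $\varepsilon$-cover for every $R\in\mathcal R_1^d$. By rescaling it suffices to study $\varepsilon=1$. Along with $\mu$ and $\Gamma$ we use

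$$\nu(\mathcal X)=\sup_{R\in\mathcal R_1^d}\log N_R(\mathcal X,1),$$

the cost of covering in the worst single metric. All three quantities are monotone under inclusion.

A random vector $Y$ is an *$\varepsilon$-estimator* of $\mathbf x$ if $\mathbb E\langle\mathbf u,Y-\mathbf x\rangle^2\le\varepsilon^2$ for all unit vectors $\mathbf u$. It is *unbiased* if $\mathbb EY=\mathbf x$. A $1$-estimator has covariance $\preceq I$, and its mean is within distance $1$ of $\mathbf x$.

### 2.3 Some preliminary lemmas

**Lemma 2.1** ([MC], Lemmas 2.4–2.6).

1. *A finite set is an $\varepsilon$-multicover of $\mathcal X$ if and only if it supports an $\varepsilon$-estimator of every $\mathbf x\in\mathcal X$.*
2. *$M(A\mathcal X+\mathbf b,\varepsilon)\le M(\mathcal X,\varepsilon)$ whenever $\|A\|\le1$, and $M(\cdot,\varepsilon)$ is subadditive over finite unions.*
3. *$\mu(B_r^d)\lesssim r^2\log d$.*

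**Lemma 2.2.**

1. *$\nu(\mathcal X)\le\mu(\mathcal X)\lesssim\Gamma(\mathcal X)\log d$.*
2. *$\Gamma(F(\mathcal X))\le\Gamma(\mathcal X)$ for $1$-Lipschitz $F$, and $\Gamma(\eta\mathcal X)\ge\eta^2\Gamma(\mathcal X)$ for $0<\eta\le1$.*
3. *If $\mathcal X$ contains an $r$-separated set $T$, then $\Gamma(\mathcal X)\ge\min(\log|T|,r^2/4)$.*

*Proof.* For item 1, the first inequality is immediate. For the second, cover $\mathcal X$ by balls and multicover each ball. For item 2, extend $F$ to $\mathbb R^d$ by Kirszbraun's theorem, so that it maps $r$-covers to $r$-covers. Also, $\Gamma(\eta\mathcal X)=\inf_r\{\log N_2(\mathcal X,r)+\eta^2r^2\}$. Item 3 holds because a ball of radius less than $r/2$ contains at most one point of $T$. $\square$

The next lemma sharpens Maurey's sampling argument for nearly orthogonal vectors.

**Lemma 2.3.** *Let $\mathbf x_1,\dots,\mathbf x_N$ have norm at most $r$, with $|\langle\mathbf x_i,\mathbf x_l\rangle|\le\alpha$ for $i\ne l$. For every $\mathbf x$ in their convex hull and every integer $J\ge1$, there are random indices $i_1,\dots,i_J$ such that $\frac1J\sum_t\mathbf x_{i_t}$ is an unbiased $\sqrt{r^2/J^2+\alpha/J}$-estimator of $\mathbf x$.*

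Our main lower bounds on $M$ come from the following lemma. It tests each point in its own metric, which a packing argument cannot do. For a finite set $T$, a map $\mathbf s:T\to\{\pm1\}^d$ and $S\subset[d]$, write

$$\beta_S=\frac1{|T|}\sum_{t\in T}\prod_{i\in S}s_i(t).$$

**Lemma 2.4.** *Let $w\ge2$ be even and let $\mathbf z:T\to B^d_{\Lambda\sqrt d}$. Suppose that $\sum_{|S|\le w}\beta_S^2\le V^2$, and that at least half of the elements $t\in T$ satisfy*

$$|\langle\mathbf z(t),\mathbf s(t)\rangle|\ge(3\Lambda+5)\sqrt{wd}.$$

*Then $M(\mathbf z(T),1)\ge e^w/(2V)$.*

*Proof.* Fix a $1$-multicover, and let $t$ satisfy the displayed inequality. The matrix $R=\frac1{2d}(\mathbf s(t)\mathbf s(t)^\top+I)$ has trace $1$. So some center $\mathbf y$ satisfies

$$\langle\mathbf y-\mathbf z(t),\mathbf s(t)\rangle^2+\|\mathbf y-\mathbf z(t)\|^2\le2d .$$

Assign $t$ to this center. With $L=(\Lambda+\sqrt2)\sqrt d$ we have $\|\mathbf y\|\le L$ and

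$$|\langle\mathbf y,\mathbf s(t)\rangle|\ge(3\Lambda+4)\sqrt{wd}\ge e\sqrt w\,L .$$

Now fix $\mathbf y$ with $\|\mathbf y\|\le L$. The function $f(\mathbf s)=\langle\mathbf y,\mathbf s\rangle^w$ on $\{\pm1\}^d$ is nonnegative and has Fourier degree at most $w$. By Parseval's identity and Khintchine's inequality, $\sum_S\hat f(S)^2\le(2w-1)!!\,L^{2w}\le w^wL^{2w}$. Therefore

$$\frac1{|T|}\sum_{t\in T}f(\mathbf s(t))=\sum_{|S|\le w}\hat f(S)\beta_S\le V(\sqrt w\,L)^w .$$

By Markov's inequality, at most a fraction $Ve^{-w}$ of $T$ is assigned to any one center. At least half of $T$ is assigned, and the lemma follows. $\square$

### 2.4 Convex sets

**Theorem 2.5.** *If $\mathcal X$ is convex, then $\Gamma(\mathcal X)\le170(1+\nu(\mathcal X))^2$. Consequently,*

$$\Gamma(\mathcal X)\lesssim(1+\mu(\mathcal X))^2\qquad\text{and}\qquad\mu(\mathcal X)\lesssim(1+\nu(\mathcal X))^2\log d .$$

*Proof.* Let $\nu=\nu(\mathcal X)$ and $j=\lfloor\nu\rfloor+1$. If $\Pi$ is an orthogonal projection of rank at most $j$, then $\Pi/j\in\mathcal R_1^d$. Hence

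$$N_2(\Pi\mathcal X,\sqrt j)\le e^\nu. \tag{2}$$

Pick points $\mathbf x_0,\mathbf x_1,\ldots\in\mathcal X$ for as long as possible, each at distance more than $12j$ from the affine span of the previous ones. Suppose that we reach $\mathbf x_j$. Then $\mathcal X$ contains a $j$-dimensional simplex of volume at least $(12j)^j/j!\ge12^j$. A $j$-dimensional ball of radius $\sqrt j$ has volume at most $(2\pi e)^{j/2}$. By (2), the volume of the simplex is at most $(e\sqrt{2\pi e})^j<12^j$, a contradiction.

So $\mathcal X$ lies within distance $12j$ of an affine subspace of dimension less than $j$. Applying (2) to the direction of this subspace gives $\log N_2(\mathcal X,13j)\le\nu$. Thus $\Gamma(\mathcal X)\le\nu+169j^2$. The consequences follow from Lemma 2.2. $\square$

Both squares are necessary. Without convexity the first bound fails by (1), and the second fails by item 2 below.

**Theorem 2.6.**

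1. *The convex hull of $\mathcal C_n$ has $\mu\lesssim n^22^{n/2}$ and $\Gamma\ge2^n/4$.*
2. *For every large even $w$ there is $\mathcal X\subset\mathbb R^{w^4}$ with $M(\mathcal X,1)\ge e^w/4$ and $N_R(\mathcal X,1)\le512w+1$ for all $R\in\mathcal R_1^{w^4}$. Its convex hull has $\nu\lesssim\sqrt w\log w$ and $\mu\ge w-\log4$.*

*Proof.* (of item 1) The bound on $\Gamma$ follows from (1). Apply Lemma 2.3 with $r=2^{n/2}$, $\alpha=n+2$ and $J=\lceil2r\rceil$. Then replace each of the $J$ sampled vectors, independently, by its estimator from Claim 2. The average remains unbiased, and its variance in each direction is at most

$$\frac{r^2}{J^2}+\frac{n+2}J+\frac1J\le\frac14+\frac{n+3}{2r}\le1 .$$

All these averages lie in one set of size at most $d^{4J}$. Hence $\mu\le4J\log d\lesssim n^22^{n/2}$. $\square$

*Proof.* (of item 2) Let $d=w^4$, $r=8\sqrt w$ and $|T|=(d+1)^w$. Choose independent uniform vectors $\mathbf s(t)\in\{\pm1\}^d$, and set $\mathbf z(t)=r\,\mathbf s(t)/\sqrt d$ and $\mathcal X=\mathbf z(T)$.

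There are at most $|T|$ sets $S$ of size at most $w$, and $\mathbb E\beta_S^2=1/|T|$ for $S\ne\emptyset$. So $\sum_{|S|\le w}\beta_S^2\le4$ with probability at least $1/2$. By Hoeffding's inequality, the probability that some $t\ne t'$ have $|\langle\mathbf z(t),\mathbf z(t')\rangle|>1/8$ is at most $|T|^2\exp(-d/(128r^4))$. This tends to $0$ as $w$ grows. Fix an outcome with $\sum_{|S|\le w}\beta_S^2\le4$ and no such pair. Lemma 2.4 with $\Lambda=1$ and $V=2$ gives $M(\mathcal X,1)\ge e^w/4$.

Fix $R\in\mathcal R_1^d$ and let $\mathcal I=\{\mathbf x\in\mathcal X:\|\mathbf x\|_R>1/2\}$. Bounding the norm of the Gram matrix of $\mathcal I$ by its absolute row sums, we get

$$\frac{|\mathcal I|}4\le\mathrm{Tr}\Big(R\sum_{\mathbf x\in\mathcal I}\mathbf x\mathbf x^\top\Big)\le\Big\|\sum_{\mathbf x\in\mathcal I}\mathbf x\mathbf x^\top\Big\|\le r^2+\frac{|\mathcal I|}8 .$$

So $|\mathcal I|\le8r^2=512w$, and $\mathcal I\cup\{0\}$ covers $\mathcal X$ in $\|\cdot\|_R$.

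Every point of $\mathrm{conv}(\mathcal X)$ is within $1/2$ of $\mathrm{conv}(\mathcal I\cup\{0\})$ in $\|\cdot\|_R$. By Lemma 2.3, the averages of $J=\lceil4r\rceil$ elements of $\mathcal I\cup\{0\}$ form a $\frac12$-multicover of the latter set. Hence $N_R(\mathrm{conv}(\mathcal X),1)\le(512w+1)^J$. $\square$

### 2.5 General sets

Let $k=\max(1,\mu(\mathcal X))$. Averaging $t$ independent estimators gives

$$\log N_2\big(\mathcal X,1+\sqrt{d/t}\big)\le tk. \tag{3}$$

At radius $d^{1/4}$ this bound is of order $k\sqrt d$. We replace it by $k^2$. The reason is that two estimators of an unknown point are noticeably dependent once the candidates for that point are $d^{1/4}$ apart. Below, $\mathrm I$ denotes mutual information.

**Lemma 2.7.** *Let $X$ be a random vector in a Euclidean space, supported on a finite $\delta$-separated set, with no value of probability above $1/2$. Given $X$, let $Y,Y'$ be i.i.d. and finitely supported, with mean $X$ and a covariance that is $\preceq I$ and has trace at most $d$. Then $\mathrm I(Y;Y')\ge c/(1+d/\delta^4)$ for a universal $c>0$.*

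**Theorem 2.8.** *For every $\mathcal X\subset\mathbb R^d$ and $r\ge4$,*

$$\log N_2(\mathcal X,r)\lesssim k^2\left(1+\frac d{r^4}\right).$$

*Conversely, let $d=q^2$ for a prime power $q$, and let $1\le D\le q/6$ be an integer. There is a $d^{1/4}$-separated set $\mathcal C\subset\mathbb R^d$ with $\mu(\mathcal C)\lesssim D\log d$ and $|\mathcal C|\ge2^{D^2/2}$.*

*Proof.* Let $T$ be a maximal $r$-separated subset of $\mathcal X$. For each $\mathbf x\in T$ fix a $1$-estimator supported on an optimal multicover. The means of these estimators are $(r-2)$-separated, and hence $(r/2)$-separated. Let $X$ be uniform on the means. Given $X$, let $Y_0,Y_1,\dots$ be i.i.d. copies of the corresponding estimator.

Let $\kappa$ be the bound of Lemma 2.7 for $\delta=r/2$, and let $L=\lceil2k/\kappa\rceil$. By the chain rule,

$$\sum_{t=1}^L\mathrm I(Y_0;Y_t\mid Y_1,\dots,Y_{t-1})=\mathrm I(Y_0;Y_1,\dots,Y_L)\le k .$$

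So some term, say the $t$-th, is at most $\kappa/2$. Apply Lemma 2.7 conditionally on $Y_1,\dots,Y_{t-1}$. It shows that with probability at least $1/2$, some value of $X$ has conditional probability above $1/2$. Guessing the most likely value of $X$ therefore succeeds with probability at least $1/4$.

The guess takes at most $e^{kL}$ values, so it succeeds with probability at most $e^{kL}/|T|$. Hence $\log|T|\le kL+\log4$, which proves the upper bound.

For the converse, use Section 1.1 with $n=2$ and $K=\lceil D^2/2\rceil$. The inner products are at most $3D\le q/2$, so the set is $\sqrt q$-separated. Claim 2 gives $\mu\le(D+5)\log q$. $\square$

The upper bound also holds for the sets of sequences $\mathcal X\subset(\mathbb R^d)^m$ in [MC, Section 3.1], with no dependence on $m$. There $N_2$ refers to the inner product $\frac1m\sum_j\langle\mathbf x^j,\mathbf y^j\rangle$, and a multicover supports estimators whose $m$ components are all $1$-estimators [MC, Lemma 3.1]. In this inner product the second moment of the error is $\preceq I$, by Jensen's inequality, and has trace at most $d$. The proof uses nothing else.

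**Corollary 2.9.** *Every $\mathcal X\subset\mathbb R^d$ satisfies*

$$\Gamma(\mathcal X)\lesssim\min\left\{k+\sqrt{kd},\ k^2+(k^2d)^{1/3}\right\}\lesssim k\,d^{1/3}.$$

*For infinitely many $d$ there is a set with $\mu\lesssim d^{1/4}\log d$ and $\Gamma\ge\sqrt d/4$.*

*Proof.* Use (3) with $t=\lceil\sqrt{d/k}\rceil$ and Theorem 2.8 with $r^2=16(k^2d)^{1/3}$. The first bound is $\lesssim kd^{1/3}$ when $k\ge d^{1/3}$, and the second is when $k\le d^{1/3}$. For the example, take $D=\lceil\sqrt q\rceil$ in Theorem 2.8 and apply Lemma 2.2. $\square$

## 3 Multicover after a ReLU Layer

Let $\rho(x)=\max(x,0)$, applied to vectors coordinatewise.

### 3.1 Separated sets

We will apply Lemma 2.4 to the output of a Gaussian layer. The test signs are the values of the square wave $\psi(t)=\mathrm{sign}(\cos t)$ on the pre-activations, at frequency $\omega$. Correlations between the tests of different points decay like $e^{-c\omega^2}$. Because ReLU has a kink, its correlation with the test decays only like $\omega^{-2}$.

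**Lemma 3.1.** *Let $Z$ be a standard Gaussian.*

1. *$|\mathbb E\psi(a+\omega Z)|\le2e^{-\omega^2/2}$ for all $a\in\mathbb R$ and $\omega\ge1$.*
2. *$\mathbb E[\rho(Z)\psi(\omega Z)]\le-1/(4\omega^2)$ for all large enough $\omega$.*

**Lemma 3.2.** *Let $0<r\le\sqrt d$ and let $T\subset B^d_{2r}$ be $r$-separated. Let $G$ be a $d\times(d+1)$ matrix of independent standard Gaussians. Write $\tilde{\mathbf x}=(\mathbf x,r)$ and $\mathbf z(\mathbf x)=\rho\big(G\tilde{\mathbf x}/(4\sqrt d)\big)$. With probability at least $1/2$, we have $\|G\|\le4\sqrt d$ and*

$$1+\mu(\mathbf z(T))\gtrsim\min\left\{\frac{\log|T|}{\log d},\ \frac{r^2}{\log^2d}\right\}.$$

*Proof.* The standard bound $\Pr(\|G\|>\sqrt d+\sqrt{d+1}+t)\le e^{-t^2/2}$ (Davidson & Szarek, 2001) shows that $\|G\|\le4\sqrt d$ with probability at least $9/10$. Since $r\le\|\tilde{\mathbf x}\|\le\sqrt5\,r$, on this event $\|\mathbf z(\mathbf x)\|\le3\sqrt d$ for all $\mathbf x\in T$. For bounded $d$ the claimed inequality is trivial, so assume that $d$ is large.

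Let $\omega^2=50\log d$ and $\tau=r/(32\omega^2)$. Let $w$ be the largest even integer with

$$(d+1)^w\le|T|\qquad\text{and}\qquad14\sqrt w\le\tau .$$

It suffices to prove $\mu(\mathbf z(T))\ge w-\log18$, and we may assume $w\ge2$. Let $\mathbf g_i$ be the rows of $G$, let $\mathbf v_{\mathbf x}=\tilde{\mathbf x}/\|\tilde{\mathbf x}\|$, and define

$$s_i(\mathbf x)=\psi\big(\omega\langle\mathbf g_i,\mathbf v_{\mathbf x}\rangle\big).$$

Almost surely these values are all $\pm1$.

We first bound the numbers $\beta_S$. Fix $\mathbf x\ne\mathbf x'$ in $T$. In Lagrange's identity for $\tilde{\mathbf x},\tilde{\mathbf x}'$, keep only the $2\times2$ minors that involve the last coordinate. This gives

$$1-\langle\mathbf v_{\mathbf x},\mathbf v_{\mathbf x'}\rangle^2\ge\frac{r^2\|\mathbf x-\mathbf x'\|^2}{\|\tilde{\mathbf x}\|^2\|\tilde{\mathbf x}'\|^2}\ge\frac1{25}.$$

Given $\langle\mathbf g_i,\mathbf v_{\mathbf x}\rangle$, the variable $\omega\langle\mathbf g_i,\mathbf v_{\mathbf x'}\rangle$ is thus Gaussian with variance at least $2\log d$. By Lemma 3.1, $|\mathbb E\,s_i(\mathbf x)s_i(\mathbf x')|\le2/d$. The rows of $G$ are independent, so

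$$\mathbb E\beta_S^2=\frac1{|T|^2}\sum_{\mathbf x,\mathbf x'\in T}\ \prod_{i\in S}\mathbb E\,s_i(\mathbf x)s_i(\mathbf x')\le\Big(\frac2d\Big)^{|S|}+\frac1{|T|}.$$

Summing over $|S|\le w$ gives at most $(1+2/d)^d+1<9$. Hence $\sum_{|S|\le w}\beta_S^2\le81$ with probability at least $8/9$.

We next bound the correlations. For fixed $\mathbf x$, the variables $Z_i=\langle\mathbf g_i,\mathbf v_{\mathbf x}\rangle$ are independent standard Gaussians, and

$$\frac{\langle\mathbf z(\mathbf x),\mathbf s(\mathbf x)\rangle}{\sqrt d}=\frac{\|\tilde{\mathbf x}\|}4\cdot\frac1d\sum_{i=1}^d\rho(Z_i)\psi(\omega Z_i).$$

The average on the right has mean at most $-1/(4\omega^2)$ and variance at most $1/d$. By Chebyshev's inequality it exceeds $-1/(8\omega^2)$ with probability at most $64\omega^4/d\le1/20$. By Markov's inequality, with probability at least $9/10$, at least half of the points of $T$ satisfy $|\langle\mathbf z(\mathbf x),\mathbf s(\mathbf x)\rangle|\ge\tau\sqrt d\ge14\sqrt{wd}$.

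The three events hold together with probability more than $1/2$. When they do, Lemma 2.4 applies with $\Lambda=3$ and $V=9$. $\square$

### 3.2 Arbitrary sets

**Theorem 3.3.** *Let $\mathcal X\subset\mathbb R^d$. Every $1$-Lipschitz map $F:\mathcal X\to\mathbb R^d$ satisfies $\mu(F(\mathcal X))\lesssim\Gamma(\mathcal X)\log d$. Conversely, there are $W\in\mathbb R^{d\times d}$ with $\|W\|\le1$ and $\mathbf b\in\mathbb R^d$ such that*

$$1+\mu\big(\rho(W\mathcal X+\mathbf b)\big)\gtrsim\frac{\Gamma(\mathcal X)}{\log^2d}.$$

*Proof.* The upper bound follows from Lemma 2.2. For the lower bound we may assume that $\Gamma=\Gamma(\mathcal X)\ge2$.

Suppose first that $\log N_2(\mathcal X,\sqrt d)\ge\Gamma/4$. The metric $R=I/d$ shows that $\mu(\mathcal X)\ge\Gamma/4$. Take $W=I$ and a bias that moves $\mathcal X$ into the positive orthant, where $\rho$ is the identity.

Otherwise let $r_0=\sqrt{\Gamma/2}\ge1$. By the definition of $\Gamma$, $\log N_2(\mathcal X,r_0)\ge\Gamma/2$, and so $r_0<\sqrt d$. Let $J\lesssim\log d$ be the least integer with $2^Jr_0\ge\sqrt d$. Between the radii $r_0$ and $2^Jr_0$ the log-covering number drops by at least $\Gamma/4$. So some $r=2^jr_0<\sqrt d$ satisfies

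$$N_2(\mathcal X,r)\ge e^{\Gamma/(4J)}N_2(\mathcal X,2r).$$

Some ball $\mathbf c+B^d_{2r}$ of an optimal $2r$-cover therefore contains an $r$-separated set $T\subset\mathcal X$ with $\log|T|\ge\Gamma/(4J)$. Apply Lemma 3.2 to $T-\mathbf c$. The map $\mathbf x\mapsto\mathbf z(\mathbf x-\mathbf c)$ has the required form, and both terms of the minimum are $\gtrsim\Gamma/\log^2d$. $\square$

### 3.3 Distortion and layerwise induction

**Corollary 3.4.** *Let $n\ge6$ and $d=2^{n^2}$.*

1. *Although $\mu(\mathcal C_n)\lesssim n^2$, there is $F:\mathcal C_n\to\mathbb R^{2d}$ with $1+\mu(F(\mathcal C_n))\gtrsim2^{n/2}/n^4$ and*
$$\|\mathbf x-\mathbf x'\|\le\|F(\mathbf x)-F(\mathbf x')\|\le(1+2^{-n/2})\|\mathbf x-\mathbf x'\|\qquad\text{for all }\mathbf x,\mathbf x'\in\mathcal C_n .$$
2. *There is $\mathcal X\subset\mathbb R^d$ with $M(\mathcal X,\varepsilon)\le d^{4\lceil1/\varepsilon^2\rceil}$ for all $\varepsilon>0$, and $1+\mu(\rho(\mathcal X))\gtrsim2^n/n^4$.*
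3. *There is a convex $\mathcal X\subset\mathbb R^d$ with $\mu(\mathcal X)\lesssim n^22^{n/2}$ and $1+\mu(\rho(\mathcal X))\gtrsim2^n/n^4$.*

*Proof.* For item 1, let $\eta^2=2^{-n/2}$. By (1) and Lemma 2.2, $\Gamma(\eta\mathcal C_n)\ge2^{n/2}/4$. Take $W,\mathbf b$ from Theorem 3.3 for $\eta\mathcal C_n$ and set $F(\mathbf x)=(\mathbf x,\rho(\eta W\mathbf x+\mathbf b))$. This map multiplies distances by factors between $1$ and $\sqrt{1+\eta^2}$. Projecting onto the second block does not increase $\mu$, which gives the lower bound.

For item 2, take $W,\mathbf b$ from Theorem 3.3 for $\mathcal C_n$ and set $\mathcal X=W\mathcal C_n+\mathbf b$. The upper bound follows by averaging $\lceil1/\varepsilon^2\rceil$ independent estimators from Claim 2 and using Lemma 2.1. For item 3, apply Theorem 3.3 to $\mathrm{conv}(\mathcal C_n)$ and use Theorem 2.6. $\square$

Item 1 answers our question in the negative.

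For the set in item 2, Lemma 3.9 of [MC] bounds $\mu$ after a softplus activation by $O(\log^3d)$. After ReLU it exceeds every power of $\log d$. So that lemma has no ReLU analogue, even for a sample consisting of one example.

For convex sets, Theorems 2.5 and 3.3 give a contraction principle. Every $1$-Lipschitz $F:\mathcal X\to\mathbb R^d$ satisfies

$$\mu(F(\mathcal X))\lesssim(1+\mu(\mathcal X))^2\log d .$$

Item 3 shows that the exponent $2$ is already needed for $F=\rho$.

## 4 Related Work

Table 1 lists the comparisons between multicovers, or ADL, and ordinary covers.

Table 1: Relations with covering numbers. Here $k=\max(1,\mu)$.

| Paper | Setting | Result |
|---|---|---|
| Daniely & Katzhendler (2022) | Real-valued classes | ADL and covering numbers are nearly equivalent |
| Daniely & Katzhendler (2022) | Sets in $\mathbb R^d$ | In no norm do log-covering bounds of order $1/\varepsilon^2$ characterize ADL |
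| [MC] | Sets in $\mathbb R^d$ | $\log N_\infty(\mathcal X,4)\lesssim k\log d$, and bounds for balls |
| This paper | Convex sets | $\Gamma\lesssim k^2$ and $\mu\lesssim(1+\nu)^2\log d$, with optimal exponents |
| This paper | All sets | $\log N_2(\mathcal X,4d^{1/4})\lesssim k^2$; $\mu$ is unstable under distortion $1+o(1)$ |
| This paper | All sets | The worst ReLU layer gives $\mu\approx\Gamma$, up to poly-log factors |

The closest work is Daniely & Katzhendler (2022), who show that ADL is invariant under isometries and separate it from covering numbers. Their separating sets are isometric copies of a cube $\{\pm1\}^j$. For these, $\Gamma$ has order $j$, which matches the ADL up to logarithmic factors. Their examples therefore leave open whether distances determine ADL approximately. They also predate the single-metric comparison of Theorem 2.6, in which the metric may be chosen to fit the set.

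Daniely & Granot (2024) bound the ADL of two-layer networks with any coordinatewise Lipschitz activation. Their proof compresses each neuron separately and uses the linear form of the first layer. Corollary 3.4 shows that an argument for ReLU needs some information beyond the multicovering numbers of the pre-activations. That paper and Magen & Shamir (2023) also prove sample complexity lower bounds for specially constructed Lipschitz maps that are not coordinatewise. Our lower bounds concern multicovering numbers, and make no claim about the sample complexity of ReLU networks.

The functional $\Gamma$ is classical in minimax theory (Yang & Barron, 1999). Mourtada (2023) relates it to the redundancy of Gaussian models, and shows that the corresponding minimax regret does not grow under contractions.

Several ingredients are borrowed. Restricting a polynomial to a random line is the standard local decoder for Reed–Muller codes (see Yekhanin, 2012). Lemma 2.3 builds on Maurey's argument (Pisier, 1980–1981), and the greedy simplex in Theorem 2.5 is a classical way to compare widths and volumes. The conditioning step in Theorem 2.8 is the pinning, or correlation rounding, argument of Montanari (2008) and Raghavendra & Tan (2012). The scale $d^{1/4}$ is familiar from clustering Gaussian mixtures (Dasgupta & Schulman, 2000). Periodic functions of random projections appear in Rahimi & Recht (2007) and Boufounos (2012).

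## 5 Future Directions

For non-convex sets we have not determined the largest ratio $\Gamma/\max(1,\mu)$. Corollary 2.9 places it between $d^{1/4}$ and $d^{1/3}$, up to a logarithmic factor. For sets with multicovers of polynomial size, we do not know whether $\Gamma$ can be $d^{\Omega(1)}$. It would also be useful to extend Theorem 3.3 to sequences of vectors, where one matrix $W$ must serve all the examples.

## A Omitted Proofs

### A.1 Sampling from a convex hull

*Proof of Lemma 2.3.* Let $\mathbf x=\sum_i\lambda_i\mathbf x_i$ be a convex combination. Write $\lambda_i=m_i/J+\lambda_i'$ with $m_i$ an integer and $0\le\lambda_i'<1/J$. Then $J'=J-\sum_im_i=J\sum_i\lambda'_i$ is a nonnegative integer.

Use each index $i$ deterministically $m_i$ times. Draw the remaining $J'$ indices, if any, independently with probabilities $J\lambda_i'/J'$. The resulting average has mean $\mathbf x$ and covariance $\preceq\frac1J\sum_i\lambda_i'\mathbf x_i\mathbf x_i^\top$.

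The nonzero eigenvalues of $\sum_i\lambda_i'\mathbf x_i\mathbf x_i^\top$ are those of the matrix $(\langle\mathbf x_l,\mathbf x_i\rangle\lambda'_i)_{l,i}$. The absolute row sums of this matrix are at most $r^2/J+\alpha$, so its eigenvalues are too. $\square$

### A.2 Information shared by two estimators

*Proof of Lemma 2.7.* Take two independent copies $(X_1,Y_1,Y_1')$ and $(X_2,Y_2,Y_2')$ of $(X,Y,Y')$. Set

$$\Delta=\|X_1-X_2\|^2,\qquad\zeta=\langle Y_1-Y_2,\,Y_1'-Y_2'\rangle,\qquad U=400\,(\delta^2+d/\delta^2)\ge800\sqrt d .$$

Let $\phi$ be $\zeta$ clipped to $[-U,U]$. We show that $\phi$ has a noticeably positive mean, and then that this forces $Y$ and $Y'$ to be dependent.

Condition on $X_1,X_2$, and write $\mathbb E_*$ for the conditional expectation. We have $\zeta=\langle\mathbf v+\xi,\mathbf v+\xi'\rangle$, where $\mathbf v=X_1-X_2$ and $\xi,\xi'$ are independent and centered. Their common covariance $\Sigma$ satisfies $\Sigma\preceq2I$ and $\mathrm{Tr}\,\Sigma\le2d$. So $\zeta$ has conditional mean $\Delta$ and conditional variance

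$$2\mathbf v^\top\Sigma\mathbf v+\mathrm{Tr}(\Sigma^2)\le4\Delta+4d .$$

We claim that $\mathbb E_*\phi\ge\min(\Delta,U)/6$. There are three cases.

- If $\Delta=0$, exchanging $Y_1'$ and $Y_2'$ preserves the conditional law and negates $\phi$. So $\mathbb E_*\phi=0$.
- If $\delta^2\le\Delta\le U/2$, use $\phi\ge\zeta-(\zeta-U)_+$ and $(\zeta-U)_+\le(\zeta-\Delta)^2/(4(U-\Delta))$. These give $\mathbb E_*\phi\ge\Delta-(2\Delta+2d)/U\ge\Delta/2$.
- If $\Delta>U/2$, Chebyshev's inequality bounds the probability that $\zeta<\Delta/2$ by $32/U+64d/U^2\le1/20$. So $\mathbb E_*\phi\ge\frac{19}{20}\cdot\frac U4-\frac U{20}\ge U/6$.

For the second moment,

$$\mathbb E_*\phi^2\le\min\{\Delta^2+4\Delta+4d,\ U^2\}\le2U\min(\Delta,U)+4d .$$

Let $a=\mathbb E\min(\Delta,U)$. Since $\Pr(X_1=X_2)\le1/2$, we have $a\ge\delta^2/2$, and so $4d\le Ua$. Thus $\mathbb E\phi\ge a/6$ and $\mathbb E\phi^2\le3Ua$, which gives

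$$\frac{(\mathbb E\phi)^2}{\mathbb E\phi^2}\ge\frac a{108\,U}\ge\frac{\delta^2}{216\,U}\gtrsim\frac1{1+d/\delta^4}. \tag{4}$$

Let $p$ be the probability mass function of $(Y_1,Y_2,Y_1',Y_2')$, and let $p'$ be that of $(Y_1,Y_2,Y_2',Y_1')$. Let $p_0$ be the product of the four marginals, which are identical. Both $p$ and $p'$ have Kullback–Leibler divergence $2\,\mathrm I(Y;Y')$ from $p_0$. This divergence bounds $\|\sqrt p-\sqrt{p_0}\|^2$ and $\|\sqrt{p'}-\sqrt{p_0}\|^2$. Hence $\|\sqrt p-\sqrt{p'}\|^2\le8\,\mathrm I(Y;Y')$.

The exchange negates $\phi$, so the Cauchy–Schwarz inequality gives

$$2\,\mathbb E\phi=\sum\phi\,(p-p')\le\big\|\sqrt p-\sqrt{p'}\big\|\cdot\big\|\phi\,(\sqrt p+\sqrt{p'})\big\|\le\sqrt{8\,\mathrm I(Y;Y')}\cdot2\sqrt{\mathbb E\phi^2}.$$

Together with (4), this proves the lemma. $\square$

### A.3 The square wave

*Proof of Lemma 3.1.* The Fourier series of $\psi$ is $\frac4\pi\sum_{j\ge0}(-1)^j\frac{\cos((2j+1)t)}{2j+1}$, and it converges in $L^2$ of the circle. The law of $a+\omega Z$ modulo $2\pi$ has a bounded density, so we may take expectations term by term. For $\omega\ge1$ this gives

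$$|\mathbb E\psi(a+\omega Z)|\le\frac4\pi\sum_{j\ge0}\frac{e^{-(2j+1)^2\omega^2/2}}{2j+1}\le2e^{-\omega^2/2}.$$

For item 2, let $f(z)=ze^{-z^2/2}/\sqrt{2\pi}$. Let $\Psi_1,\Psi_2,\Psi_3$ be the successive periodic antiderivatives of $\psi$ with mean zero. They are bounded, and $\Psi_2(t)=t^2/2-\pi^2/8$ for $|t|\le\pi/2$. We have $f(0)=0$, and all derivatives of $f$ are integrable and vanish at infinity. Three integrations by parts give

$$\mathbb E[\rho(Z)\psi(\omega Z)]=\int_0^\infty f(z)\psi(\omega z)\,dz=\frac{f'(0)\Psi_2(0)}{\omega^2}+O(\omega^{-3})=-\frac{\pi^2}{8\sqrt{2\pi}\,\omega^2}+O(\omega^{-3}).$$

Since $\pi^2/(8\sqrt{2\pi})>0.49$, the claim holds for large $\omega$. $\square$
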